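# Approximate Capacity of Partially Ordered Interference Channels with Unit Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real Gaussian interference channels whose gains are zero or one. Kim, Chen and Vishwanath found the capacity region to within one bit for five three-user topologies with equal powers. We find it to within $K\log(2K+7)$ bits per user, for any number $K$ of users and arbitrary powers and noise variances, whenever the interference links contain a transitive orientation of the conflict graph. The approximation is an explicit polytope, and the order $K\log K$ is optimal for this polytope. The same polytope works for every reciprocal topology with at most five users, and fails for one with six. For three users with equal powers, we cover all 64 topologies and lower the gap to half a bit. Half a bit also suffices for any $K$ and any powers if the side information graph is acyclic. Finally, for reciprocal topologies with equal powers, the outer bound of Kim, Chen and Vishwanath has a bounded gap exactly when the conflict graph has no induced four-vertex path.

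## I. Introduction

### A. Motivation

The two-user Gaussian interference channel is understood to within half a bit per real dimension [2]. With more users, even the degrees of freedom depend on the arithmetic of the gains [4]. One way to isolate the role of topology is to give every existing link the same gain.

Kim, Chen and Vishwanath [1] did this for five three-user topologies with a common power and unequal noise variances. They obtained one sum-rate bound for each acyclic set of the side information graph, and came within one bit of these bounds using a separate scheme for each topology. They asked for a unified treatment of all topologies and for a closer link with index coding.

We treat all three-user topologies of their model with half the gap. We then give one scheme and one converse for a large class of topologies with any number of users. Acyclic bounds no longer suffice there, and we replace them with a graph coloring problem at each signal level.

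### B. Related Work

Bresler, Parekh and Tse [3] approximated the capacity regions of the many-to-one and one-to-many channels, the former with a gap of order $K\log K$. Allocating signal levels and aligning binary digits are ideas from their work. For real gains, both of their channels can be scaled into the class considered here.

Zhou and Yu [5] treated cyclic channels under weak or strong interference. For rank-one gain matrices, which give the fully connected case of our model, the exact sum capacity and a broadcast outer bound are known [6], [7]. When transmitters know only the topology, index coding [8] and the optimality of orthogonal access [9] have been studied in terms of degrees of freedom. Our transmitters know the channel, and our results hold at finite SNR.

Our main converse differentiates mutual information with respect to the noise level, as in [11], and uses the submodularity of entropies of sums [12]. The new step turns these derivatives, taken along a partial order, into an allocation of levels. We also use the entropy power argument of [13]–[15] and the decoding of lattice sums [16], [17]. The three-user lattice scheme has the layer structure of [1]. The combinatorial part of Theorem 4 is a weighted form of a theorem of Bonomo and Cecowski [10].

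### C. Main Results

Receiver $k\in\{1,\dots,K\}$ observes
$$
Y_k=X_k+\sum_{j\in H_k}X_j+Z_k,\qquad Z_k\sim\mathcal N(0,N_k), \tag{1}
$$
where $k\notin H_k$. Transmitter $k$ has average power at most $P_k$. We say that $k$ *hears* $j$ if $j\in H_k$. Two users *conflict* if at least one hears the other, and this defines the conflict graph. A set is *stable* if no two of its members conflict.

**Definition 1 (topologies).** A topology is *ordered* if there is a strict partial order $\prec$ such that $j\prec k$ implies $j\in H_k$, and any two conflicting users are comparable. It is *reciprocal* if conflicting users always hear each other, and *one-way* if they never do. A set of users is *acyclic* if it can be listed so that each member hears all earlier ones.

Acyclic sets are those without a directed cycle in the side information graph of [1]. A reciprocal topology is ordered exactly when its conflict graph is a comparability graph. Examples are all bipartite graphs, complete multipartite graphs and permutation graphs. Types 1–3 of [1] are ordered, while Types 4 and 5 are directed cycles.

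**Definition 2 (level region).** Put $\nu_k=\frac12\log N_k$, $\pi_k=\frac12\log P_k$ and $W_k=[\nu_k,\pi_k)$, which is empty if $P_k\le N_k$. An *allocation* gives each user a finite union of intervals $E_k\subset W_k$, with disjoint sets for conflicting users. The *level region* $\mathcal L$ consists of all $R\ge0$ such that $R_k\le|E_k|$ for all $k$, for some allocation.

The points $\nu_k,\pi_k$ cut the line into at most $2K-1$ bounded intervals, called *bands*. The set $A_\ell=\{k:\ell\in W_k\}$ has a constant value $A_B$ on each band $B$. Thus $\mathcal L$ is the polytope
$$
\mathcal L=\sum_B|B|\cdot\operatorname{conv}\{\mathbf 1_S:S\subset A_B\text{ stable}\}.
$$

We use three outer regions in $\mathbb R_+^K$. The first is $\mathcal L^+=\{R\ge0:(R-\frac12)^+\in\mathcal L\}$. The second, $\mathcal A$, is defined by
$$
\sum_{k\in S}R_k\le\frac12\log\left(1+\frac{\sum_{k\in S}P_k}{\min_{k\in S}N_k}\right)\quad\text{for every nonempty acyclic }S. \tag{2}
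$$
For equal powers, this is the bound of [1, Theorem 1]. The third, $\mathcal B$, consists of the points of $\mathcal A$ that also satisfy
$$
4^{R_k}\Big(N_k+\sum_{j\in T}(4^{R_j}-1)N_j\Big)\le N_k+P_k+\sum_{j\in T}P_j \tag{3}
$$
whenever $T\subset H_k$ and $\sum_{j\in T}N_j\le N_k$.

Let $\mathcal C$ be the capacity region. An outer region has *gap* $\delta$ if $(R-\delta)^+\in\mathcal C$ for each of its points $R$. Powers and noise variances are arbitrary unless stated otherwise.

**Theorem 1 (outer bounds).** For every topology, $\mathcal C\subset\mathcal B\subset\mathcal A$. If the topology is ordered, or is reciprocal with $K\le5$, then $\mathcal C\subset\mathcal L^+$.

**Theorem 2 (capacity to within a constant gap).** If the topology is ordered, or is reciprocal with $K\le5$, then $\mathcal L^+$ has gap $K\log(2K+7)$. In the ordered case, user $k$ loses at most
$$
\tfrac12+\tfrac{m_k}{2}\log(2|H_k|+9),
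$$
where $m_k$ is the number of bands in $W_k$.

**Theorem 3 (capacity to within half a bit).**

(a) If the set of all $K$ users is acyclic, then $\mathcal A$ has gap $\frac12$. No smaller constant holds for $\mathcal A$ over all such channels and all $K$.

(b) If $K=3$ and the powers are equal, then $\mathcal B$ has gap $\frac12$ for each of the 64 topologies. Moreover, $\mathcal A$ has gap $\frac12\log\frac83<0.71$.

Part (b) implies the one-bit theorem of [1], and improves it even against the same outer bound. The next two theorems describe how far these regions can be used.

**Theorem 4 (when acyclic bounds suffice).** Fix a reciprocal topology and assume equal powers. Then $\mathcal A$ has a gap independent of the power and the noise variances if and only if the conflict graph has no induced path on four vertices.

**Theorem 5 (limits of the level region).**

(a) For every one-way topology that is not ordered, the distance from points of $\mathcal C$ to $\mathcal L$ is unbounded as the powers and noise variances vary.

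(b) The same is true of a reciprocal six-user topology whose conflict graph is chordal.

(c) For $K=2q+1$ with $q\ge2$, there is an ordered topology on which any gap of $\mathcal L^+$ valid for all powers and noise variances is at least $\frac q4\log q-\frac12$.

### D. Paper Organization and Notation

Section II proves Theorem 1. Sections III–V give the inner bounds and gap calculations for Theorems 2, 3(a) and 3(b), respectively. Section VI concludes. Theorems 4 and 5 are proved in the appendices.

Logarithms are binary, and $\mathsf C(x)=\frac12\log(1+x)$. We write $P(S)=\sum_{k\in S}P_k$, and similarly for other vectors. Positive parts and subtraction of scalars act coordinatewise. Since $\mathcal C$ is closed, we omit the usual arbitrarily small reductions of rate and power in random coding arguments. Users with rate zero may be deleted: they can stay silent, and conversely each receiver can simulate their signals.

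We also use the following consequence of convex separation.

**(S)** Let $\mathcal D\subset\mathbb R_+^K$ be compact, convex and closed under decreasing coordinates within $\mathbb R_+^K$. If $w\cdot x\le\max_{R\in\mathcal D}w\cdot R$ for all $w\ge0$, then $x^+\in\mathcal D$.

## II. Capacity Outer Bounds

### A. Entropy Across Signal Levels

Fix $R\in\mathcal C$ and $\epsilon>0$. By Fano's inequality, there are independent codewords $\mathbf x_k\in\mathbb R^n$ that satisfy the power constraints and $n(R_k-\epsilon)\le I(\mathbf x_k;\mathbf y_k)$. Put $\mathbf x_T=\sum_{j\in T}\mathbf x_j$, let $\mathbf z$ be an independent standard Gaussian vector, and define
$$
F_T(\ell)=\tfrac1n\big[h(\mathbf x_T+2^\ell\mathbf z)-h(2^\ell\mathbf z)\big],\qquad \rho_T(\ell)=-F_T'(\ell).
$$
The Gaussian entropy bound gives $F_T(\ell)\le\mathsf C(4^{-\ell}P(T))$. By de Bruijn's identity [19], $F_T$ is continuously differentiable and
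$$
\rho_T(\ell)=1-\tfrac{4^\ell}{n}J(\mathbf x_T+2^\ell\mathbf z), \tag{4}
$$
where $J$ is the trace of the Fisher information matrix.

**Lemma 1.** If $T\subset T'$, then $0\le\rho_T\le\rho_{T'}\le1$. For $k\notin T$, the difference $F_{T\cup k}-F_T$ is nonnegative and nonincreasing in $T$. For $T\subset H_k$,
$$
R_k-\epsilon\le F_{T\cup k}(\ell)-F_T(\ell)\qquad(\ell\le\nu_k), \tag{5}
$$
$$
R_k-\epsilon-\tfrac12\le\int_{W_k}(\rho_{T\cup k}-\rho_T)\,d\ell. \tag{6}
$$

*Proof.* We have
$$
F_{T\cup k}(\ell)-F_T(\ell)=\tfrac1nI(\mathbf x_k;\mathbf x_k+\mathbf x_T+2^\ell\mathbf z).
$$
By data processing, this is nonincreasing in both $T$ and $\ell$, which gives (5). Differentiating in $\ell$ gives $\rho_{T\cup k}\ge\rho_T$. Also $\rho_\emptyset=0$, and $\rho_T\le1$ by (4). At $\ell=\max\{\nu_k,\pi_k\}$, the difference is at most $F_k(\ell)\le\frac12$. Integrating down to $\nu_k$ gives (6). ∎

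### B. Arbitrary Topologies

List an acyclic set $S$ as in Definition 1. Apply (5) to each member, taking $T$ to be its predecessors and $\ell=\min_{k\in S}\nu_k$. The right sides sum to $F_S(\ell)$. Letting $\epsilon\to0$ proves (2).

For (3), write $e(\mathbf u)=2^{2h(\mathbf u)/n}/(2\pi e)$ for the entropy power. By (5) with the empty set, $e(\mathbf x_j+\mathbf z_j)\ge4^{R_j-\epsilon}N_j$. Split $\mathbf z_k$ into independent noises with variances $N_j$, $j\in T$, and $N_k-N(T)$. The entropy power inequality gives
$$
e(\mathbf x_T+\mathbf z_k)\ge N_k+\sum_{j\in T}(4^{R_j-\epsilon}-1)N_j.
$$
By (5) again,
$$
4^{R_k-\epsilon}e(\mathbf x_T+\mathbf z_k)\le e(\mathbf x_{T\cup k}+\mathbf z_k)\le N_k+P_k+P(T).
$$
This proves (3).

### C. Ordered Topologies

Let $D_k=\{j:j\prec k\}\subset H_k$. In each band $B\subset W_k$, give user $k$ the interval
$$
\inf B+\Big[\int_B\rho_{D_k}\,d\ell,\ \int_B\rho_{D_k\cup k}\,d\ell\Big).
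$$
It lies in $B$ by Lemma 1. If $j\prec k$, transitivity gives $D_j\cup\{j\}\subset D_k$. Hence the interval of $j$ ends no later than that of $k$ begins. Conflicting users are comparable, so these intervals form an allocation.

By (6), $|E_k|\ge R_k-\epsilon-\frac12$. Since $\mathcal L$ is closed, $R\in\mathcal L^+$.

### D. The Five-Cycle

Every graph with at most five vertices, except the five-cycle, is a comparability graph [20]. It remains to treat $H_k=\{k-1,k+1\}$, with indices modulo 5.

Let $\alpha_w(A)$ be the largest $w$-weight of a stable subset of $A$, and write $\alpha_w$ when $A$ is the whole cycle. The support function of $\mathcal L$ is $\sigma(w)=\int\alpha_w(A_\ell)\,d\ell$. By (S), it suffices to prove
$$
w\cdot(R-\tfrac12)\le\sigma(w)\qquad(w\ge0). \tag{7}
$$

*Step 1: edge constraints.* Put $r_k=\frac12(\rho_k+\rho_{H_k\cup k}-\rho_{H_k})$ on $W_k$, and $r_k=0$ elsewhere. Averaging (6) over $T=\emptyset$ and $T=H_k$ gives $R_k-\epsilon-\frac12\le\int r_k$. For adjacent $j,k$ we have $0\le r_k\le\frac12(\rho_k+1-\rho_j)$, and hence $r_j+r_k\le1$.

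Consider the polytope defined by $r\ge0$ and these five constraints. A vertex with a zero coordinate is the indicator of a stable set, because paths are bipartite. The only other vertex is $(\frac12,\dots,\frac12)$. Thus $w\cdot r(\ell)\le\alpha_w(A_\ell)$ unless $A_\ell$ is the whole cycle and
$$
c:=\sum_kw_k-2\alpha_w>0.
$$
This proves (7) unless the five sets $W_k$ have a common point and $c>0$. Assume both from now on.

*Step 2: reduction to the sum rate.* Put $y_k=\alpha_w-w_{k-1}-w_{k+2}\ge0$ and $w'=w-c\mathbf 1$. Then $w'_k=y_{k-1}+y_k$, so
$$
0\le w'_k\le w'_{k-1}+w'_{k+1}.
$$
Also $\alpha_{w'}=\alpha_w-2c$ and $\sum_kw'_k=2\alpha_{w'}$. Step 1 therefore proves (7) for $w'$.

Every set $A$ has a $w'$-optimal stable subset of maximum cardinality. To see this, take an optimal one that is maximal under inclusion. It can fail to have maximum cardinality only if it is $\{k\}$ and $A=\{k-1,k,k+1\}$. In that case $\{k-1,k+1\}$ is also optimal. It follows that $\sigma(w)=\sigma(w')+c\,\sigma(\mathbf 1)$, so we need only prove (7) for $w=\mathbf 1$.

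*Step 3: the sum rate.* Since the $W_k$ have a common point, their union is an interval $[a',b')$. Likewise, the levels at which $A_\ell$ contains a stable pair form an interval $[a,b)$. Thus
$$
\sigma(\mathbf 1)=(b'-a')+(b-a).
$$
The users with $\pi_k>b$ conflict pairwise, so they lie in one edge $U$. The users with $\nu_k<a$ similarly lie in one edge $D$. After a rotation and a reflection, $U=\{1,2\}$ and $D$ is $\{1,2\}$, $\{2,3\}$ or $\{3,4\}$. Write $D=\{j,k\}$ with $j\in\{1,3\}$ and $k\in\{2,4\}$.

Let $t_i=a'$ for $i\in D$ and $t_i=a$ otherwise, so that $t_i\le\nu_i$. Up to $\epsilon$, (5) gives
$$
R_1\le F_1(t_1),\qquad R_3\le F_3(t_3),\qquad R_5\le(F_{15}-F_1)(a),
$$
$$
R_2\le(F_{123}-F_{13})(t_2),\qquad R_4\le(F_{345}-F_{35})(t_4).
$$
The right sides sum to
$$
F_{123}(t_2)+F_{345}(t_4)+(F_3+F_{15}-F_{13}-F_{35})(a)+\int_{a'}^a(\rho_j-\rho_{H_k})\,d\ell.
$$
The integral is nonpositive because $j\in H_k$. The term before it is nonpositive because Lemma 1 gives $F_{13}+F_{35}\ge F_3+F_{135}\ge F_3+F_{15}$.

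All powers are at most $4^{b'}$, and those of users 3, 4 and 5 are at most $4^b$. Hence $F_{123}(t_2)\le b'-t_2+1$ and $F_{345}(t_4)\le b-t_4+1$. Since $t_2+t_4=a+a'$, we obtain $\sum_iR_i\le\sigma(\mathbf 1)+2$. This implies (7) and completes the proof of Theorem 1. ∎

## III. Inner Bound: Level Allocation

**Theorem 6.** Consider any topology and any allocation in which $E_k$ is a union of at most $n_k$ intervals. Then the rates
$$
R_k=\Big(|E_k|-\tfrac{n_k}{2}\log(2|H_k|+9)\Big)^+
$$
are achievable.

### A. Achievable Scheme

We need a standard estimate in the style of [21]. Let $\Gamma$ take finitely many integer values, and let $V$ have finite variance. With $U$ uniform on $[0,1)$ and independent of both,
$$
H(\Gamma\mid\Gamma+V)=h(\Gamma+U\mid\Gamma+V)\le h(U-V)\le\tfrac12\log\big(2\pi e(\operatorname{Var}V+\tfrac1{12})\big). \tag{8}
$$

Fix $\theta\in[0,1)$ and put $E_k^\theta=E_k\cap(\theta+\mathbb Z)$. User $k$ draws an i.i.d. codebook from the distribution of
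$$
X_k=\sqrt3\sum_{\ell\in E_k^\theta}2^\ell\big(b_{k,\ell}-\tfrac12\big),
$$
where the $b_{k,\ell}$ are independent fair bits. Its power is $\frac34\sum_\ell4^\ell\le P_k$. Single-user decoding achieves the rates $I(X_k;Y_k)$.

Let $s,s+1,\dots,t$ be the points of $E_k^\theta$ in one interval of $E_k$. No user in $H_k$ has a digit at these levels. Up to a known constant,
$$
\frac{Y_k}{\sqrt3\,2^s}=\Gamma+V,
$$
where the integer $\Gamma$ collects all received digits at levels at least $s$. The variable $V$ collects the lower digits and the noise. The residue of $\Gamma$ modulo $2^{t-s+1}$ determines $b_{k,s},\dots,b_{k,t}$. Since $s\ge\nu_k$,
$$
\operatorname{Var}V\le\frac{|H_k|+1}{12}+\frac13.
$$
By (8), the entropy of these digits given $Y_k$ is at most
$$
\tfrac12\log\big(\tfrac{\pi e}{6}(|H_k|+6)\big)\le\tfrac12\log(2|H_k|+9).
$$
Summing over the intervals gives $I(X_k;Y_k)\ge\#E_k^\theta-\frac{n_k}{2}\log(2|H_k|+9)$. Finally, $\int_0^1\#E_k^\theta\,d\theta=|E_k|$. Time sharing over $\theta$ proves Theorem 6. ∎

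### B. The Gap

Take an allocation for an ordered topology and a band $B$. Put $r_k=|E_k\cap B|$. The members of a chain conflict pairwise, so every chain has total $r$-weight at most $|B|$. Let $s_k$ be the largest weight of a chain strictly below $k$, and replace $E_k\cap B$ by $\inf B+[s_k,s_k+r_k)$.

These intervals lie in $B$. They are disjoint for $j\prec k$, because $s_k\ge s_j+r_j$. Thus one interval per user and band suffices, and Theorem 6 applies with $n_k=m_k$. Adding the half bit between $\mathcal L$ and $\mathcal L^+$ gives the loss in Theorem 2. It is at most $K\log(2K+7)$, since $m_k\le2K-1$ and $|H_k|\le K-1$.

For the five-cycle, this rearrangement works in every band where some user is unavailable, since the remaining graph is bipartite. At most one band has all five users available. Divide that band among the five stable pairs, enlarging smaller stable sets if necessary. Each user gets at most two intervals there, so $n_k\le10$. The gap is at most $\frac12+5\log13<5\log17$. Theorem 2 follows. ∎

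## IV. Inner Bound: Acyclic Topologies

In this section, intervals lie on the power axis. For $G\subset(0,\infty)$, put $\mu(G)=\int_G\frac{du}{2u\ln2}$.

**Theorem 7.** Let $G_k\subset[N_k,\infty)$ be pairwise disjoint finite unions of intervals with $|G_k|\le P_k$. In any topology, the rates $(\mu(G_k)-\frac12)^+$ are achievable.

### A. Achievable Scheme

Delete the lowest $N_k$ units of length from $G_k$, or all of $G_k$ if it is shorter. This costs at most $\mu([N_k,2N_k))=\frac12$. For each remaining interval $[u,v)$, user $k$ sends an independent Gaussian layer with power $v-u$ and rate $\frac12\log(v/u)$.

Receiver $k$ decodes the layers it receives from the top down, stopping after its own lowest layer. When it reaches $[u,v)$, the other undecoded layers correspond to disjoint subsets of $[0,u)$. These subsets avoid the deleted part of $G_k$, which has length $N_k$ and also lies below $u$. Interference and noise therefore have total power at most $u$, and the layer is decodable. This proves Theorem 7. ∎

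### B. The Gap

Suppose that the set of all users is acyclic. Then so is every subset. Let $R\in\mathcal A$ and $w\ge0$, and relabel so that $w_1\ge\dots\ge w_K\ge w_{K+1}=0$. For $k=1,\dots,K$ in turn, let $G_k$ consist of the lowest $P_k$ units of length in $[N_k,\infty)$ that are still free.

After step $k$, all of $[N_k,\sup G_k)$ is occupied. Hence, for $k\le i$, the set $G_k$ and the point $N_k$ lie in a single component of $G_1\cup\dots\cup G_i$. A component whose users form the set $S$ is therefore $[u,u+P(S))$, where $u=\min_{k\in S}N_k$. Its $\mu$-measure is the right side of (2). Summing over the components gives
$$
\sum_{k\le i}R_k\le\sum_{k\le i}\mu(G_k)\qquad(1\le i\le K).
$$
Multiply by $w_i-w_{i+1}$ and add, to obtain $w\cdot R\le\sum_kw_k\mu(G_k)$. Theorem 7 and (S) now give $(R-\frac12)^+\in\mathcal C$.

For sharpness, take the fully connected channel with $N_k=M^{k-1}$ and $P_k=M^k$, where $M$ is large. The point $R_k=\frac12\log M$ lies in $\mathcal A$. Suppose that $R-\delta$ is achievable. Put $u_0=0$ and $u_k=M^{-k}e(\mathbf x_1+\dots+\mathbf x_k+\mathbf z_k)$. By (5) and the entropy power inequality,
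$$
u_k\ge4^{-\delta-\epsilon}(u_{k-1}+1-1/M).
$$
The power constraints give $u_K\le1+O(1/M)$. Letting $\epsilon\to0$ and $M\to\infty$ yields $\sum_{i=1}^K4^{-i\delta}\le1$. This holds for all $K$ only if $\delta\ge\frac12$. Theorem 3(a) follows. ∎

## V. Inner Bound: Three Users with Equal Powers

**Theorem 8.** Let $K=3$, $P_k=P$ and $R_k>\frac12$ for all $k$. Then $R-\frac12$ is achievable if the conflict graph is a three-vertex path and $R\in\mathcal B$, or if the topology is a directed cycle and $R\in\mathcal A$.

Throughout the proof, $x_k=4^{R_k}$. By (2), $2<x_k\le1+P/N_k$, so $P>N_k$.

### A. Preliminaries: Lattice Coding

We use the following results from [18, Theorems 2 and 3]. For any finite list of positive numbers, there are nested lattice chains whose second moments tend to these numbers, with every lattice good for quantization and for coding. The associated codebook rates tend to half the logarithm of the ratios of second moments. Linear combinations of Gaussian noise and independent dithers of these lattices are semi norm-ergodic. Such noise leaves the Voronoi cell of a lattice in the chain with vanishing probability, provided that its variance is below that lattice's limiting second moment.

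**Lemma 2.** Two layers $\mathbf u_1,\mathbf u_2$ with powers $p_i$ and rates $\frac12\log z_i>0$ can be encoded so that the following holds for each nonempty $T\subset\{1,2\}$. The real sum $\mathbf u_T$ is decodable in independent white Gaussian noise of variance at most $v$ if
$$
z_i<\frac{p_i}{p(T)}+\frac{p_i}{v}\qquad(i\in T). \tag{9}
$$

*Proof.* Use one chain, with shaping lattices of second moments $p_i$, coding lattices of second moments $p_i/z_i$, and independent dithers $\mathbf d_i$. Then $\mathbf u_T-\mathbf d_T$ lies in the finest coding lattice used by $T$. Scale the observation by $\beta=p(T)/(p(T)+v)$ and subtract $\mathbf d_T$. The result differs from that lattice point by $(\beta-1)\mathbf u_T$ plus $\beta$ times the noise. This difference has limiting variance at most $p(T)v/(p(T)+v)$, which is below every $p_i/z_i$, $i\in T$, by (9). Nearest-point decoding therefore recovers $\mathbf u_T$. ∎

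### B. Achievable Scheme for the Path

Call the middle user 0 and the end users 1 and 2. The links may have any directions. Both pairs $\{0,i\}$ are acyclic.

*Case i) $\max\{N_1,N_2\}\ge N_0$.* Put $v=x_0N_0$. User 0 sends a Gaussian codeword with power $q=v-2N_0<P$ and rate $\mathsf C(q/(2N_0))=R_0-\frac12$. The end users act as follows.

- If $N_i\ge N_0$, user $i$ sends a lattice layer with $p_i=P$ and $z_i=x_i/2$.
- If $N_i<N_0$, user $i$ sends a Gaussian layer with power $N_0$ and rate $\min\{R_i-\frac12,\mathsf C(N_0/N_i)\}$. Put $z_i=x_iN_i/(2(N_0+N_i))$. If $z_i>1$, the remaining rate $\frac12\log z_i$ goes into a lattice layer with $p_i=P-N_0$.

At most one end user is of the second kind. Thus the Gaussian layers and the noise at receiver 0 have total power at most $v$. That receiver removes the sum of the lattice layers it hears, and then decodes its own codeword in noise of power at most $2N_0$. We now check (9) there, using $p(T)\le2P$, and check decoding at the end receivers.

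Suppose that $N_i\ge N_0$. By (2),
$$
z_i\le\frac Pv+\frac1{2x_0}<\frac{p_i}{v}+\frac12,
$$
which suffices at receiver 0. If $i$ hears 0, then (3) gives $x_i(N_i+q)\le N_i+2P$. Hence $z_i<1+P/(N_i+q)$, and receiver $i$ can decode. If $i$ does not hear 0, then $z_i<1+P/N_i$ suffices.

Suppose that $N_i<N_0$. The Gaussian layers and the noise at receiver $i$ have total power less than $v$. If there is a lattice layer, (2) gives
$$
z_i\le\frac{2P+N_i}{2x_0(N_0+N_i)}\le\frac Pv<1+\frac{p_i}{v},
$$
so receiver $i$ removes it. If $i$ hears 0, it next decodes user 0 in noise of power $N_0+N_i<2N_0$. It then decodes its own Gaussian layer.

It remains to check this lattice layer at receiver 0, when $z_i>1$ and 0 hears $i$. Here $(x_i-1)N_i\ge2z_iN_0$, so (3) gives
$$
(1+2z_i)v\le N_0+2P.
$$
Since $v>2N_0$, it follows that $P>\frac52N_0$ and $p_i/(2P)>\frac3{10}$. The same inequality gives
$$
z_i\le\frac{p_i}{v}+\frac3{2x_0}-\frac12<\frac{p_i}{v}+\frac14,
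$$
which proves (9).

*Case ii) $N_1,N_2<N_0$.* All codebooks are Gaussian. User 0 has power $P$, and user $i$ has power $a_i=(x_i/2-1)N_i<P$. Thus $\mathsf C(a_i/N_i)=R_i-\frac12$. By (2), $x_0(a_i+N_i)\le P+N_i/2$ and $x_0N_0\le P+N_0$. Hence
$$
a_i+N_i\le\frac P{x_0-1},\qquad N_0\le\frac P{x_0-1}. \tag{10}
$$
An end receiver that hears user 0 can therefore remove it before decoding.

Receiver 0 treats interference as noise. Let $v$ now denote its total interference and noise power. We need $x_0/2\le1+P/v$. If it hears at most one end user, or if $N_0\le N_1+N_2$, then (10) gives $v\le2P/(x_0-1)$, which suffices.

Otherwise, (3) applies with $T=\{1,2\}$. Since $(x_i-1)N_i\ge2a_i$, it gives $x_0(2v-N_0)\le N_0+3P$. Adding $x_0N_0\le N_0+P$ yields
$$
\frac{x_0}{2}\le\frac{P+N_0/2}{v}<1+\frac Pv.
$$

### C. Achievable Scheme for the Directed Cycle

Let user $k$ hear $k^+$ and be heard by $k^-$. It superposes a private Gaussian layer of power $N_{k^-}$ on a common Gaussian layer of power $P-N_{k^-}$. Its total rate is $r_k=R_k-\frac12$, of which $c_k$ is common.

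Receiver $k$ decodes both of its own messages, and decodes the common message of $k^+$ nonuniquely. The effective noise power is $2N_k$. The Han–Kobayashi conditions in the form of [22] and [5, Appendix A] are
$$
r_k\le\mathsf C\Big(\frac P{2N_k}\Big),\qquad r_k+c_{k^+}\le g_k:=\frac12\log\frac{2P+N_k}{2N_k}, \tag{11}
$$
$$
r_k-c_k\le\mathsf C\Big(\frac{N_{k^-}}{2N_k}\Big),\qquad r_k-c_k+c_{k^+}\le\frac12\log\frac{P+N_k+N_{k^-}}{2N_k}. \tag{12}
$$
Conditions (12) control the events in which the common message of $k$ is correct and its private message is wrong. They are not needed if $c_k=r_k$.

Write $i=k^-$ and choose $c_k=\min\{r_k,g_i-r_i\}$. The single-user bound gives
$$
4^{g_i-r_i}\ge\frac{2P+N_i}{P+N_i}>1,
$$
so $c_k>0$. The first condition in (11) follows from (2), and the second holds by construction.

Suppose that $c_k<r_k$, so that $c_k=g_i-r_i$. With $M=\min\{N_i,N_k\}$, the bound (2) for $\{i,k\}$ gives
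$$
4^{r_k-c_k}\le\frac{2P+M}{4M}\cdot\frac{2N_i}{2P+N_i}\le\frac{N_i}{2M}\le1+\frac{N_i}{2N_k}.
$$
Also, by (11),
$$
4^{r_k-c_k+c_{k^+}}\le\frac{2P+N_k}{2N_k}\cdot\frac{P+N_i}{2P+N_i}\le\frac{P+N_i+N_k}{2N_k}.
$$
Thus (12) holds, and Theorem 8 is proved. ∎

### D. The Gap

Let $R\in\mathcal B$, and silence every user with $R_k\le\frac12$. If each remaining component of the conflict graph has at most two users, apply Theorem 3(a) to each component. Otherwise all three users remain, and the conflict graph is a path or a triangle.

If it is a triangle and some receiver hears both other users, then the set of all users is acyclic, and Theorem 3(a) applies. If it is a triangle and no receiver does, the topology is a directed cycle. Theorem 8 covers this case and the path. Hence $\mathcal B$ has gap $\frac12$.

Now let $R\in\mathcal A$. If some $R_k\le\frac12\log\frac83$, silence that user and apply Theorem 3(a) to the remaining components. Otherwise put $x'_k=\frac34x_k>1$. For $j\in T$ as in (3), we have $N_j\le N_k$, so (2) gives
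$$
x'_kN_k\le\tfrac34(N_k+P),\qquad x'_k(x'_j-1)N_j\le\tfrac9{16}(N_j+2P)-N_j\le\tfrac98P.
$$
For $|T|\le2$ we have $\frac34+\frac98|T|\le1+|T|$. Thus $R-\frac12\log\frac43\in\mathcal B$. A further half bit makes this point achievable, which proves Theorem 3(b). ∎

## VI. Conclusion

For unit-gain channels with an ordered topology, or with a reciprocal topology on at most five users, giving disjoint signal levels to conflicting users is optimal to within a constant gap. For three users with equal powers, every topology is determined to within half a bit.

Two questions remain open. We have not classified the reciprocal topologies on six or more users for which the level region is approximately optimal. Also, Theorem 5(c) concerns only this polytope, so a different region might have a gap independent of $K$.

## Appendix A: Proof of Theorem 4

Suppose that $a,b,c,d$ form an induced path. Set $P=16^L$, $N_a=N_d=4^L$ and $N_b=N_c=1$. Give these four users rate $L$ and all others rate zero. In a reciprocal topology the acyclic sets are the cliques, so this point lies in $\mathcal A$.

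The path is ordered. In any allocation, at most two of its users occupy a level in $[L,2L)$, and at most one occupies a level in $[0,L)$. Theorem 1 bounds their sum rate by $3L+2$. The gap is therefore at least $(L-2)/4$, which is unbounded.

Conversely, a graph with no induced four-vertex path can be built from single vertices by disjoint unions and complete joins [23]. Such a topology is ordered: at each join, put one side below the other.

Let $R\in\mathcal A$, $r=(R-\frac12)^+$ and $n_k=|W_k|$. Apply (2) to the members of a clique $S$ with $r_k>0$. Since $\log(1+m)\le m$ for positive integers $m$, we obtain $r(S)\le\max_{k\in S}n_k$. Thus the step function
$$
\varphi(t)=\max\{r(S):S\text{ a possibly empty clique with }n_k\le t\text{ for all }k\in S\}
$$
satisfies $\varphi(t)\le t$ for $t\ge0$.

We claim that there are finite unions of intervals $E_k\subset[0,\varphi(n_k))$, of length $r_k$, that are disjoint for conflicting users. We use induction on the construction of the graph. Single vertices and disjoint unions are immediate.

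For a join, $\varphi=\varphi_1+\varphi_2$. At each jump $t$, translate the two intervals $[\varphi_i(t^-),\varphi_i(t))$ so that they partition $[\varphi(t^-),\varphi(t))$. This defines two piecewise translations with disjoint images, and the $i$th sends $[0,\varphi_i(t))$ into $[0,\varphi(t))$. Applying them to the sets of the two sides proves the claim.

The reflection $u\mapsto\frac12\log P-u$ turns these sets into an allocation, up to endpoints. Hence $\mathcal A\subset\mathcal L^+$, and Theorem 2 applies. ∎

## Appendix B: Proof of Theorem 5

*(a)* The hearing relation is not transitive. So there are distinct users with $a\in H_b$, $b\in H_c$ and $a\notin H_c$. Since the topology is one-way, $b\notin H_a$ and $c\notin H_b$. Silence all other users, and choose
$$
W_a=[L,2L),\qquad W_b=[0,2L),\qquad W_c=[0,L).
$$
Every point of $\mathcal L$ has $R_a+R_b+R_c\le2L$.

Full-power Gaussian codebooks achieve $L-\frac12$ for each of the three users. Receiver $a$ treats $c$ as noise if it hears $c$. Receiver $b$ decodes $a$ and $b$ jointly. Receiver $c$ decodes $b$ and then $c$. Now let $L\to\infty$.

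*(b)* Take a triangle on users $0,1,2$, and attach one further user $t'$ to each $t\in\{0,1,2\}$. Let $W_t=[0,3L)$ and $W_{t'}=[L,2L)$, where $L\ge7$ is an integer. The largest sum rate in $\mathcal L$ is $5L$.

Put $Q=2^L$. For independent $m_t,m'_t$ uniform on $\{0,\dots,Q/16-1\}$, use the inputs
$$
X_t=m_t(Q^2+tQ+t^2),\qquad X_{t'}=m'_t(Q+3-t).
$$
They satisfy the power constraints. No carries occur in the noiseless output at receiver $t$, whose base-$Q$ digits are
$$
y_2=\sum_jm_j,\qquad y_1=\sum_jjm_j+m'_t,\qquad y_0=\sum_jj^2m_j+(3-t)m'_t.
$$
If $r,s$ are the other two triangle users, then $r+s=3-t$, and
$$
y_0-(r+s)y_1+rs\,y_2=(t-r)(t-s)m_t.
$$
Thus the noiseless output determines $m_t$.

At receiver $t'$, we have $Y_{t'}/Q=(Qm_t+tm_t+m'_t)+V$ with $\operatorname{Var}V\le\frac54$. The integer in parentheses determines $m'_t$. By (8), each receiver loses less than three of its $L-4$ bits. The sum rate $6(L-7)$ is therefore achievable, and it exceeds $5L$ by an unbounded amount.

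*(c)* Put $s=\frac12\log q$ and $L=Ms$, where $M$ is a large integer. Take a reciprocal complete bipartite topology. One side is a set $S$ of $q$ users with $W_j=[0,2qL)$. The other side contains user 0, with $W_0=[0,2qL)$, and users $b=1,\dots,q$, with $W_b=[(2b-1)L,2bL)$.

Let $E=\bigcup_{b=1}^qW_b$ and $E^c=[0,2qL)\setminus E$. Allocate $W_b$ to user $b$, the set $E$ to user 0, and $E^c$ to each member of $S$. Suppose that the resulting rates are achievable after a loss of $\delta$ each.

Put $\eta=\delta+\frac12+\epsilon$ and $\bar\rho=q^{-1}\sum_{j\in S}\rho_j\le\rho_S$. Apply (6) with $T=\emptyset$ for users in $S$ and with $T=S$ for the others. This gives
$$
\int_0^{2qL}\bar\rho\ge qL-\eta,\qquad\int_0^{2qL}\rho_S\le qL+\eta,\qquad\int_{W_b}\rho_S\le\eta\quad(1\le b\le q).
$$
Consequently,
$$
\int_0^{2qL}(\rho_S-\bar\rho)\le2\eta,\qquad\int_{E^c}(1-\bar\rho)\le(q+1)\eta. \tag{13}
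$$

The Fisher information inequality [19] states that $J(\sum_j\mathbf u_j)\le q^{-2}\sum_jJ(\mathbf u_j)$ for $q$ independent vectors. Apply it to the codewords of $S$, each with its own independent noise of variance $4^\ell$. By (4),
$$
\rho_S(\ell+s)\ge\bar\rho(\ell).
$$

Divide each band into $M$ cells of length $s$. For each $b\ge1$, there is a cell $[u,u+s)$ in the band just below $W_b$ with $\int(1-\bar\rho)\le(q+1)\eta/M$. There is also a cell $[v,v+s)\subset W_b$ with $\int\bar\rho\le\eta/M$. Hence
$$
\int_{u+s}^{v+s}(\rho_S-\bar\rho)\ge\int_u^{u+s}\bar\rho-\int_v^{v+s}\bar\rho\ge s-\frac{(q+2)\eta}{M}.
$$
These $q$ ranges are disjoint, and $\rho_S\ge\bar\rho$ everywhere. By (13), $2\eta\ge qs-q(q+2)\eta/M$. Letting $\epsilon\to0$ and $M\to\infty$ gives $\delta\ge\frac q4\log q-\frac12$. ∎
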